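# An Autonomous Controlled Flow for the Reachable Sign-Symmetrized States of Mean-Field Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which joint distributions of spins and fields can be reached in a Sherrington–Kirkpatrick model with Gaussian connections, any level of symmetry $\mathfrak s\in[0,1]$, and any fixed number of replicas. Distributions are considered up to a simultaneous change of sign of the spins and fields at each site. The answer is the closure $\mathcal R$ of the set of endpoints of an explicit controlled flow, whose allowed velocities depend only on the current distribution. Lipschitz algorithms stay close to $\mathcal R$, and so do spin-flip dynamics with smooth rates, started independently of the connections and run for a bounded time. Conversely, every spin–field law in $\mathcal R$ is approached by message passing. It is also approached by a spin-flip dynamics, if we allow auxiliary replicas coupled at each site and, when $\mathfrak s<1$, the transposed fields. The set $\mathcal R$ has a topological description as well. The real-valued configurations whose distribution is close to a given law have Krasnoselskii genus of order $N$ if the law is in $\mathcal R$, and bounded genus otherwise. Hence, for every even Lipschitz function of the spins and fields, the threshold of Lipschitz algorithms is the limit of the Lusternik–Schnirelmann levels.

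## 1 Introduction

A mean-field spin glass has many macroscopic states that exist but that its dynamics does not find on timescales of order one. This paper locates the boundary between the states that can be found and those that cannot.

We describe a state by the *double empirical measure* of MacLaurin [1], which records the spins of $M$ replicas at a site together with the fields acting on them. The known limit equations for spin glass dynamics involve the whole history of the process [2, 3]. MacLaurin proposed instead an autonomous PDE for this single-time object, with the aim of reading the glass transition from it. A related closure appears in [4]. We do not use the limit theorem of [1], whose validity beyond high temperature is questioned in [5]. We ask about the range of the order parameter: as the flipping rates vary, or as the dynamics is replaced by another stable algorithm, which values can the double empirical measure take?

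Much is known about one of its statistics, the energy. Following Subag [6], Montanari [7] and El Alaoui, Montanari and Sellke [8] constructed incremental algorithms, and the value reached in [8] solves a stochastic control problem. Huang and Sellke [9] proved that Lipschitz algorithms do no better in even mixed $p$-spin models. In the SK model this value is the ground state energy, by [7] and [10]. The distribution of the fields is a finer matter. For instance, states in which all spins are stable with a margin are hard to find [11].

The results closest to ours concern perceptron models, in which the weights and the fields have different index sets. Montanari and Zhou [12] obtained a family of achievable laws for projections of any fixed dimension. Huang, Sellke and Sun [13] announced a stochastic control characterization, with matching hardness, for a single weight vector. In a spin glass each site carries both a spin and a field, and the connections are reciprocal. We know of no earlier characterization of their reachable joint laws, even for one replica.

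Our main result is that, after symmetrization in the sign, the reachable laws are generated from $\delta_0$ by the flow
$$
\partial_t p_t=\tfrac12\nabla^2:(\Gamma_t\,p_t)\qquad\text{on }\mathbb R^M\times\mathbb R^M. \tag{1.1}
$$
The diffusion matrix $\Gamma_t$ is a control. It is subject to the moment condition (2.2) below, which refers only to the present time. The variable $t$ is not physical time: it measures how much of the randomness of the dynamics has been revealed.

We also show that the same set can be defined without mentioning algorithms. A law is reachable exactly when the configurations that approximate it contain odd continuous images of spheres of unbounded dimension. Related ideas are the accumulation of critical points of large index at the threshold energy of pure spherical models [14], and the comparison of level-set topology with algorithmic thresholds in [15].

The proof replaces the branching trees of [9] by martingales whose covariance is spread over many directions. Free probability determines the increments of such martingales, because the connection matrix is asymptotically free from all diagonal matrices at once. Jekel, Sandhu and Shi [16] use this uniformity to analyze an algorithm for the SK energy. Morse theory then turns large genus into such a martingale.

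*Notation.* Let $\mathcal E=\{-1,1\}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. A matrix $x$ with $N$ rows has rows $x_j$, and $\|x\|_N=N^{-1/2}|x|$. An event has *overwhelming probability* if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$. Constants never depend on $N$.

## 2 The model and the main results

Fix $M\ge1$ and $\mathfrak s\in[0,1]$. As in [1], the connections are centered Gaussian variables with
$$
\mathbb E[J^{jk}J^{lm}]=\delta_{jl}\delta_{km}+\mathfrak s\,\delta_{jm}\delta_{kl}.
$$
Thus $J=b_1\Xi+b_2\Xi^T$, where $\Xi$ has independent standard Gaussian entries, $b_1^2+b_2^2=1$ and $2b_1b_2=\mathfrak s$. Put $A=N^{-1/2}J$. Then $\|A\|\le3$ with overwhelming probability.

The symmetrized double empirical measure of $x\in\mathbb R^{N\times M}$ is
$$
\hat\mu^N(x)=\frac1{2N}\sum_{j=1}^N\big(\delta_{w_j}+\delta_{-w_j}\big),\qquad w_j=\big(x_j,(Ax)_j\big).
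$$
For one replica of Ising spins, it carries the same information as the distribution of the stabilities $x_j(Ax)_j$.

We compare laws of pairs $(X,Y)\in\mathbb R^M\times\mathbb R^M$ in the metric
$$
d(\mu,\mu')=\inf\big\{\mathbb E[|X-X'|^2]^{1/2}+\mathbb E|Y-Y'|\big\},
$$
where the infimum is over couplings. For bounded spins this gives the Wasserstein topology used in [1]. Let $\mathcal P_0$ be the compact set of symmetric laws with $X\in[-1,1]^M$ and $\mathbb E|Y|^2\le9M$. If $\|A\|\le3$, then $\hat\mu^N(x)\in\mathcal P_0$ for all $x\in[-1,1]^{N\times M}$, and for all real $x,x'$,
$$
d\big(\hat\mu^N(x),\hat\mu^N(x')\big)\le4\|x-x'\|_N. \tag{2.1}
$$
Write
$$
S_N(\nu,\epsilon)=\{x\in\mathbb R^{N\times M}:d(\hat\mu^N(x),\nu)\le\epsilon\}.
$$

**Spin-flip dynamics.** These are jump Markov processes on $\mathcal E^{N\times M'}$, for some fixed $M'\ge M$, started independently of $J$. Spin $i$ at site $j$ flips at rate
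$$
c_i\big(\sigma_j,(A\sigma)_j,(A^T\sigma)_j\big).
$$
We assume that $c_i$ is positive and bounded, that it is $C^2$ in the fields with bounded first and second derivatives, and that $\log c_i$ is Lipschitz in all arguments other than the spin being flipped. We observe the first $M$ replicas, and $\hat\mu^N(\sigma_t)$ refers to these. The class contains Glauber dynamics at every positive temperature and constant external field. It also contains every dynamics of [1] whose rate function is $C^2$ with bounded second derivative.

**Lipschitz algorithms.** These are maps $\mathcal A_N(J,\omega)\in[-1,1]^{N\times M}$ that are $L$-Lipschitz for the Euclidean norms, with $L$ independent of $N$, as in [9]. The seed $\omega$ is an independent standard Gaussian vector of any finite dimension.

**Genus.** For a compact set $S=-S$, the genus $\operatorname{gen}(S)$ is the least $k$ for which there is an odd continuous map $S\to\mathbb R^k\setminus\{0\}$. It is infinite if $0\in S$. Genus is monotone and subadditive. By the Borsuk–Ulam theorem, an odd continuous image of $\mathbb S^{k-1}$ has genus at least $k$.

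### 2.1 The controlled flow

Let $\alpha,\eta$ be square-integrable random $M\times n$ matrices, and put $\bar\alpha=\mathbb E\alpha$. We call $(\alpha,\eta)$ **admissible** if there is a deterministic $M\times n$ matrix $z$ such that, with $u=\eta-z$,
$$
zz^T=\mathbb E[\alpha\alpha^T],\qquad
\mathbb E\left[\begin{pmatrix}\mathfrak s\alpha\\ u\end{pmatrix}\begin{pmatrix}\mathfrak s\alpha\\ u\end{pmatrix}^{T}\right]\preceq\begin{pmatrix}z\\ \bar\alpha\end{pmatrix}\begin{pmatrix}z\\ \bar\alpha\end{pmatrix}^{T}. \tag{2.2}
$$
One may think of $z$ as the cavity part of a field increment and of $u$ as the reaction part.

Let $B$ be a Brownian motion of any finite dimension $n$, with respect to any filtration. Consider
$$
X_T=\int_0^T\alpha_t\,dB_t,\qquad Y_T=\int_0^T\eta_t\,dB_t, \tag{2.3}
$$
where the controls are progressive, square-integrable, and admissible for almost every $t$. For feedback controls the law solves (1.1), with $\Gamma=\binom{\alpha}{\eta}\binom{\alpha}{\eta}^T$.

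**Definition.** $\mathcal R$ is the $d$-closure of the set of laws of $\pm(X_T,Y_T)$, where the sign is fair and independent.

**Theorem 2.1.** *Let $\nu\in\mathcal P_0$.*

*(a) If $\nu\in\mathcal R$, the following hold for every $\epsilon>0$.*

1. *The output of some Lipschitz algorithm lies in $S_N(\nu,\epsilon)$ with overwhelming probability.*
2. *For some $c>0$, $\operatorname{gen}S_N(\nu,\epsilon)\ge cN$ with overwhelming probability.*
3. *If $\nu$ is supported on $\mathcal E^M\times\mathbb R^M$, there are a spin-flip dynamics with uniform initial condition and a time $T$ such that $\limsup_N\mathbb P\big(d(\hat\mu^N(\sigma_T),\nu)>\epsilon\big)\le\epsilon$.*

*(b) If $\nu\notin\mathcal R$, there are $\epsilon_\nu>0$ and $K_\nu<\infty$ such that $\operatorname{gen}S_N(\nu,\epsilon_\nu)\le K_\nu$ with overwhelming probability.*

**Theorem 2.2.** *(a) For every Lipschitz algorithm and every $\epsilon>0$, $d(\hat\mu^N(\mathcal A_N),\mathcal R)\le\epsilon$ with overwhelming probability.*

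*(b) For every spin-flip dynamics and every $T<\infty$, $\sup_{t\le T}d(\hat\mu^N(\sigma_t),\mathcal R)\to0$ in probability.*

**Corollary 2.3.** *Let $U$ be Lipschitz on $[-1,1]^M\times\mathbb R^M$, with $U(-w)=U(w)$. Put*
$$
U_N(x)=\frac1N\sum_jU\big(x_j,(Ax)_j\big),\qquad \mathsf{ALG}(U)=\max_{\nu\in\mathcal R\cap\mathcal P_0}\int U\,d\nu.
$$
*For each $\epsilon>0$, some Lipschitz algorithm has $U_N\ge\mathsf{ALG}(U)-\epsilon$ with overwhelming probability, and each Lipschitz algorithm has $U_N\le\mathsf{ALG}(U)+\epsilon$ with overwhelming probability. Moreover, if $k_N\to\infty$ and $k_N=o(N)$, then*
$$
\sup_{\operatorname{gen}(S)\ge k_N}\ \min_{x\in S}U_N(x)\longrightarrow\mathsf{ALG}(U) \tag{2.4}
$$
*in probability, where $S$ runs over the compact symmetric subsets of $[-1,1]^{N\times M}$.*

The left side of (2.4) is the $k_N$-th Lusternik–Schnirelmann level, a nonlinear analogue of the $k_N$-th eigenvalue. The algorithmic threshold is thus the bulk edge of a nonlinear spectrum. No convexity of $U$ is needed.

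**Remark 2.4.** If $\mathfrak s=1$, then (2.2) forces $\mathbb E[\alpha u^T]=z\bar\alpha^T$. For $M=1$ the energy is therefore $\frac12\mathbb E[X_TY_T]=\int z_t\cdot\bar\alpha_t\,dt$, with $|z_t|^2=\mathbb E|\alpha_t|^2$. This is the objective of the control problem in [8]. The remaining freedom in $u$ does not affect the energy, but it does affect the fields.

**Remark 2.5.** The results do not cover odd observables such as the magnetization, times that grow with $N$, or arbitrary polynomial-time algorithms. They also do not decide which laws outside $\mathcal R$ are realized by some configuration.

### 2.2 Plan of the proof

Section 3 derives (2.2) from the large $N$ limit of $A$. Section 4 shows that a martingale with spread-out covariance cannot end far from $\mathcal R$. Section 5 constructs such a martingale from a set of large genus, and proves Theorems 2.1(b) and 2.2(a). Section 6 proves Theorem 2.1(a) and Corollary 2.3. Section 7 proves Theorem 2.2(b).

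## 3 The free model for the connections

In this section each site has a type $a\in\{1,\dots,r\}$, and $\Pi_a$ is the diagonal projection onto the sites of type $a$. We describe the joint limit of $A$ and these projections.

Let $p$ be a probability vector with $r$ positive entries. Define real Hilbert spaces
$$
\mathcal H=\bigoplus_{k\ge0}(\mathbb R^2\otimes\mathbb R^r)^{\otimes k}\otimes\ell^2,\qquad\mathcal K=\mathbb R^r\otimes\mathcal H.
$$
We call $k$ the *level*. A vector is *finite* if it has finitely many nonzero coordinates.

For $i=1,2$, let $\iota_i:\mathcal K\to\mathcal H$ be the isometry $v\mapsto e_i\otimes v$. Let $\pi_a$ project the first factor of $\mathcal K$ onto $e_a$. Set
$$
\ell_iv=\sqrt p\otimes\iota_iv,\qquad\mathsf A=\mathfrak s\,\ell_1+\sqrt{1-\mathfrak s^2}\,\ell_2+\ell_1^*.
$$
The operator $\mathsf A$ is norm-continuous in $p$.

We identify $\sum_a\sqrt{p_a}\,e_a\otimes h_a\in\mathcal K$ with the random element of $\mathcal H$ that equals $h_a$ with probability $p_a$. Then $\ell_iv$ is the *deterministic* vector $\iota_iv$, and $\ell_i^*v=\iota_i^*(\mathbb Ev)$.

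The level-zero vectors $\Omega_i=\sqrt p\otimes e_i$ are called vacua. The functional $\mathfrak t(P)=\langle\Omega_1,P\Omega_1\rangle$ is a trace on the algebra generated by $\mathsf A,\mathsf A^*$ and the $\pi_a$. Under it, $\mathsf A$ is an elliptic element with parameter $\mathfrak s$, free from the $\pi_a$; see [17].

We use the following known result.

**Strong convergence.** *Fix deterministic type assignments whose frequencies tend to $p$. Let $P$ be a symmetric matrix of noncommutative polynomials. Then the normalized traces of the entries of $P(A,A^T,\Pi)$ converge in probability to their values under $\mathfrak t$. The top eigenvalue of $P(A,A^T,\Pi)$ is at most $\lambda(P,p)+o(1)$ in probability, where $\lambda(P,p)$ is the top of the spectrum of $P(\mathsf A,\mathsf A^*,\pi)$.*

This is the strong asymptotic freeness of GOE and deterministic matrices [18], the real counterpart of [19]. It applies because $\Xi$ is, up to scale, an off-diagonal block of a GOE matrix of size $2N$.

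Our types will depend on $A$, so we need a version that is uniform over assignments.

**Lemma 3.1.** *Fix $r$, $P$ and $\epsilon>0$. There is $C$ such that, with overwhelming probability, the following hold for every assignment $(a_j)_{j\le N}$ whose frequencies $p_a$ are all at least $\epsilon$. Write $P_N=P(A,A^T,\Pi)$.*

*(i) For all $Q\succeq0$, $\ \operatorname{tr}(QP_N)\le(\lambda(P,p)+\epsilon)\operatorname{tr}Q+C|Q|$.*

*(ii) The diagonal blocks satisfy $\ N^{-1}\sum_j\big|(P_N)_{jj}-p_{a_j}^{-1}\mathfrak t(\pi_{a_j}P)\big|^2\le\epsilon$.*

*Proof.* Fix an assignment. Call a matrix $A'$ good if $\|A'\|\le3$, the top eigenvalue of $P(A',A'^T,\Pi)$ is at most $\lambda(P,p)+\epsilon$, and (ii) holds for $A'$ with $\epsilon/4$.

Each block $(P_N)_{jj}$ has variance $O(N^{-1})$ by the Gaussian Poincaré inequality, and blocks of the same type are exchangeable. Strong convergence therefore shows that $A$ is good with probability tending to one. This is uniform over assignments, by compactness of the set of allowed $p$ and continuity in $p$.

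By Gaussian isoperimetry, the Frobenius distance from $A$ to the good matrices exceeds $R$ with probability at most $e^{-NR^2/4}$. Take $R^2=4\log r+4$ and sum over the at most $r^N$ assignments. With overwhelming probability, $\|A\|\le3$ and each assignment has a good $A'$ with $|A-A'|\le R$. Then $|P_N-P(A',A'^T,\Pi)|\le C$, which gives both claims. ∎

The next two lemmas identify (2.2) with the action of $\mathsf A$. A random matrix that is a function of the type acts on tuples of vectors in $\mathcal K$ by pointwise multiplication.

**Lemma 3.2.** *Let $v\in\mathcal K^M$ be finite. Let $\alpha$ and $\eta$ be the random matrices whose rows list the coordinates of $v$ and $\mathsf Av$ in $\mathcal H$. Then $(\alpha,\eta)$ is admissible.*

*Proof.* Let $z$ have rows $(\mathfrak s\iota_1+\sqrt{1-\mathfrak s^2}\,\iota_2)v$. Only finitely many coordinates are involved. The map in brackets is an isometry, so $zz^T=\mathbb E[\alpha\alpha^T]$. The contraction $\iota_1^*$ sends the rows of $z$ to those of $\mathfrak s\alpha$. It sends the rows of $\bar\alpha$ to those of $\ell_1^*v=\eta-z$. A contraction decreases Gram matrices, which gives (2.2). ∎

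**Lemma 3.3.** *Let $(\alpha,\eta)$ be an admissible pair of $M\times n$ matrices that are functions of the type. For every $\epsilon>0$ there is an orthonormal $n$-tuple $\zeta$ of deterministic vectors in $\mathcal K$ such that*
$$
|\mathsf A(\alpha\zeta)-\eta\zeta|\le\epsilon.
$$
*Moreover $\zeta=P(\mathsf A,\mathsf A^*,\pi)\Omega$ for a matrix of polynomials $P$ and a finite tuple $\Omega$ of distinct vacua.*

*Proof.* By (2.2), the linear map sending the rows of $z,\bar\alpha$ to the rows of $\mathfrak s\alpha,u$ is well defined and is a contraction into $L^2(p;\mathbb R^n)$. Extend it by zero on the orthogonal complement. This gives a random $n\times n$ matrix $T_1$ with
$$
zT_1=\mathfrak s\alpha,\qquad\bar\alpha T_1=u,\qquad\mathbb E[T_1T_1^T]\preceq I.
$$
Put $\Lambda=(I-\mathbb E[T_1T_1^T])^{1/2}$. The rows of $z\Lambda$ and of $\sqrt{1-\mathfrak s^2}\,\alpha$ have the same Gram matrix. So some isometry $\mathbb R^n\to L^2(p;\mathbb R^n)$ maps the former to the latter. Composing it with $\Lambda$ gives $T_2$ with
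$$
zT_2=\sqrt{1-\mathfrak s^2}\,\alpha,\qquad\mathbb E[T_1T_1^T+T_2T_2^T]=I.
$$

Let $\zeta^0$ be an $n$-tuple of distinct vacua, and set
$$
\zeta^{k+1}=\ell_1(T_1\zeta^k)+\ell_2(T_2\zeta^k).
$$
If $\mathfrak s=1$, replace the last term by $\Lambda$ times a tuple of vacua not used before; in this case $z\Lambda=0$.

By induction, each $\zeta^k$ is a deterministic orthonormal tuple. Tuples with different $k$ are orthogonal, because their components built on a given vacuum have different levels. For $k\ge1$,
$$
\mathsf A(\alpha\zeta^k)=z\zeta^{k+1}+\bar\alpha T_1\zeta^{k-1}=z\zeta^{k+1}+u\zeta^{k-1}.
$$
Hence $\zeta=K^{-1/2}\sum_{k=1}^K\zeta^k$ has error $O(K^{-1/2})$.

Finally, modulo lower levels, $\mathsf A^*v=\ell_1v$ and $\mathsf Av=\mathfrak s\ell_1v+\sqrt{1-\mathfrak s^2}\,\ell_2v$. Induction on the level shows that all the vectors used are polynomials applied to vacua. ∎

## 4 Martingales with spread-out covariance

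The purpose of this section is the following lemma. A martingale here means a square-integrable Itô martingale $dx_t=Q_t^{1/2}dB_t$ with $x_0=0$, on a finite time interval. It may depend on $A$ in any way. In the statement, $\mathbb E$ and $\mathbb P$ refer to the martingale, with $A$ fixed.

**Lemma 4.1.** *Let $\mathcal Z\subset\mathcal P_0\setminus\mathcal R$ be compact and let $C_0\ge2$. There is $\epsilon>0$ such that, with overwhelming probability, $A$ has the following property. Every martingale in $\mathbb R^{N\times M}$ with*
$$
\mathbb E\|x_T\|_N^2\le C_0,\qquad\mathbb E\int_0^T\|Q_t\|\,dt\le\epsilon N
$$
*satisfies $\mathbb P\big(d(\hat\mu^N(x_T),\mathcal Z)\le\epsilon\big)\le1/C_0$.*

*Proof.* Enumerate the instances of Lemma 3.1 with rational data. If the lemma fails, then for each $k$ it fails with $\epsilon=1/k$ for arbitrarily large $N$, at some matrix with $\|A\|\le3$ that satisfies the first $k$ instances. We work along such a sequence, with $k,N\to\infty$, and find a point of $\mathcal Z\cap\mathcal R$.

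**Step 1: a limiting Fokker–Planck equation.** Let $\Gamma_j(t)$ be the diffusion matrix of $w_j(t)=(x_{t,j},(Ax_t)_j)$. Put
$$
\mu^N_t=\hat\mu^N(x_t),\qquad m^N_t=\frac1{2N}\sum_j\Gamma_j(t)\big(\delta_{w_j(t)}+\delta_{-w_j(t)}\big).
$$
For $\phi\in C_c^\infty$, and for $\phi(x,y)=|x|^2$, Itô's formula gives
$$
\int\phi\,d\mu^N_t=\phi(0)+\frac12\int_0^t\!\!\int\nabla^2\phi:dm^N_s\,ds+\mathcal M_t(\phi),
$$
where $\mathcal M(\phi)$ is a local martingale with
$$
\langle\mathcal M(\phi)\rangle_T\le\frac{C_\phi}{N}\Big(1+\sup_t\|x_t\|_N^2\Big)\int_0^T\|Q_t\|\,dt.
$$
The variables $\sup_t\|x_t\|_N^2$ and $N^{-1}\int\operatorname{tr}Q_t\,dt$ have bounded means. Therefore $\sup_t|\mathcal M_t(\phi)|\to0$ in probability.

We may thus select one sample path for each $N$ so that:

- these two variables are bounded by a constant $C_1$;
- $\int\|Q_t\|\,dt=o(N)$;
- $\sup_t|\mathcal M_t(\phi)|\to0$ for $\phi=|x|^2$ and for a countable $C^2$-dense family in $C_c^\infty$;
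- along a subsequence, $\mu^N_T$ converges to some $\nu\in\mathcal Z$.

From now on these paths are fixed. Use $N^{-1}\int_0^t\operatorname{tr}Q$ as the time variable, and extend each path as a constant up to time $T:=C_1$. Then $\operatorname{tr}Q_t\le N$, and $m_t^N$ has total trace at most $10$.

Pass to a further subsequence. By Arzelà–Ascoli, $\mu^N_t\to\mu_t$ weakly and uniformly in $t$, where $\mu_t$ is weakly continuous and $\mu_T=\nu$. Also $m^N_t\,dt\to m_t\,dt$ weakly on $[0,T]\times(\mathbb R^{2M}\cup\{\infty\})$. The limit satisfies
$$
\int\phi\,d\mu_t=\phi(0)+\frac12\int_0^t\!\!\int_{\mathbb R^{2M}}\nabla^2\phi:dm_s\,ds,\qquad\phi\in C_c^\infty. \tag{4.1}
$$

Write $m^{xx}$ for the upper left $M\times M$ block. The prelimit identity for $|x|^2$ shows that $m^{xx}_t\,dt$ has total trace $\int|x|^2d\nu$. Now test (4.1) with $|x|^2\chi(w/R)$, where $\chi$ is a cutoff, and let $R\to\infty$. The Hessians are uniformly bounded, so all of this trace lies in $\mathbb R^{2M}$. By positivity,
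$$
m_t(\{\infty\})=\operatorname{diag}(0,n_t),\qquad n_t\succeq0. \tag{4.2}
$$

**Step 2: the constraint.** For $v\in\mathcal K^M$, let $m_a(v)$ be the $2M\times2M$ Gram matrix of $(\pi_av,\pi_a\mathsf Av)$. Let $\mathcal C(p)$ be the closure of $\{(m_a(v))_{a\le r}:v\text{ finite}\}$. This is a convex cone, since Gram matrices add for vectors built on different vacua.

Let $\chi_1,\dots,\chi_r$ be a continuous partition of unity on $\mathbb R^{2M}\cup\{\infty\}$, strictly positive on $\mathbb R^{2M}$. The numbers $p_a(t)=\int\chi_a\,d\mu_t$ are bounded away from zero. We claim that
$$
\Big(\int\chi_a\,dm_t\Big)_{a\le r}\in\mathcal C(p(t))\quad\text{for almost every }t. \tag{4.3}
$$

Take symmetric rational $2M\times2M$ matrices $D_a$. Let $P_D$ be the quadratic matrix polynomial defined by
$$
\langle v,P_Dv\rangle=\sum_a\operatorname{tr}\big(D_am_a(v)\big).
$$
At finite $N$, for any assignment,
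$$
\operatorname{tr}\big(Q_tP_D(A,A^T,\Pi)\big)=\sum_j\operatorname{tr}\big(D_{a_j}\Gamma_j(t)\big).
$$
Give site $j$ the type $a$ with probability $\frac12(\chi_a(w_j)+\chi_a(-w_j))$, independently over $j$. The frequencies converge in probability to $p(t)$, uniformly in $t$. Averaging Lemma 3.1(i) over this assignment gives, for small rational $\epsilon$,
$$
\sum_a\operatorname{tr}\Big(D_a\!\int\chi_a\,dm^N_t\Big)\le\big(\lambda(P_D,p(t))+\epsilon+o(1)\big)\frac{\operatorname{tr}Q_t}{N}+\frac{C|Q_t|}{N}.
$$
Since $|Q|^2\le\|Q\|\operatorname{tr}Q$, the last term has time integral $o(1)$.

Integrate over a time interval, and let $N\to\infty$ and then $\epsilon\to0$. It follows that for almost every $t$ and all $D$,
$$
\sum_a\operatorname{tr}\Big(D_a\!\int\chi_a\,dm_t\Big)\le\lambda(P_D,p(t))\,\operatorname{tr}m^{xx}_t(\mathbb R^{2M}).
$$
If $D$ is nonpositive on $\mathcal C(p(t))$, then $\lambda(P_D,p(t))\le0$. The separation theorem now gives (4.3).

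**Step 3: construction of a control.** Let $g_\delta$ be the density of $N(0,\delta^2I)$. Put
$$
\rho_t=\mu_t*g_\delta,\qquad\Gamma_t=\frac{(m_t|_{\mathbb R^{2M}})*g_\delta}{\rho_t}.
$$
By (4.1), $\partial_t\rho_t=\frac12\nabla^2:(\Gamma_t\rho_t)$.

We use the superposition principle [20]: a weakly continuous probability solution of this equation with $\iint|\Gamma_t|\rho_t<\infty$ is the flow of marginals of a weak solution of
$$
dW_t=\Gamma_t(W_t)^{1/2}\,dB_t.
$$
The law of $W_T-W_0$ is within $C\delta$ of $\nu$.

Partition a large cube into small cubes $E_1,\dots,E_{r-1}$, and let $E_r$ be its complement. Let $a_t$ be the index of the cell containing $W_t$, and put
$$
\bar\Gamma_t(a)=\mathbb E[\Gamma_t(W_t)\mid a_t=a].
$$
Take $\chi_a=1_{E_a}*g_\delta$, so that $a_t$ has law $p(t)$. With an independent Brownian motion $B'$, define
$$
W'_T=\int_0^T\bar\Gamma_t(a_t)^{1/2}dB_t+\int_0^T1_{\{a_t=r\}}\operatorname{diag}\big(0,n_t/p_r(t)\big)^{1/2}dB'_t.
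$$

Let the partitions increase to the Borel $\sigma$-field. Then $\bar\Gamma_t(a_t)\to\Gamma_t(W_t)$ in $L^1(dt\times\mathbb P)$. The square roots converge in $L^2$, so the first integral tends to $W_T-W_0$ in $L^2$.

The second integral has only field components and is bounded in $L^2$. It vanishes unless $W$ leaves the large cube, so it tends to zero in $L^1$. Fix a partition for which $d(\operatorname{Law}W'_T,\nu)\le2C\delta$.

The diffusion matrix of $W'$ has the form $G_t(a_t)$. By (4.2), $p_a(t)G_t(a)=\int\chi_a\,dm_t$. By (4.3), these matrices can be approximated by $m_a(v_t)$ with $v_t$ finite. Choose $v_t$ measurably, as the first suitable member of a countable dense list. Set $v_t=0$ at the times when its index is very large, which form a set of small measure.

Lemma 3.2 now gives admissible controls $(\alpha_t(a_t),\eta_t(a_t))$ with a fixed number of columns. Their diffusion matrix $\hat G_t(a_t)$ is as close as we wish to $G_t(a_t)$ in $L^1(dt\times\mathbb P)$.

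On an enlarged space, write $W'=\int G^{1/2}d\tilde B$. Then $\int\hat G^{1/2}d\tilde B$ is close to $W'$ in $L^2$. After adding independent coordinates to $\tilde B$ and applying an adapted orthogonal rotation, this integral has the form (2.3). Since $\delta$ was arbitrary, $\nu\in\mathcal R$, a contradiction. ∎

## 5 From genus to martingales

This section proves Theorem 2.1(b) and deduces the bound for Lipschitz algorithms. The key lemma is deterministic, and its constants do not depend on the dimension. Its use of a bound on Morse indices follows the Andreotti–Frankel argument presented in [21].

**Lemma 5.1.** *Let $S$ be a compact symmetric subset of the unit ball of a Euclidean space, and let $0<\delta\le1/2$. If $\operatorname{gen}(S)>2/\delta+1$, there is a martingale started at $0$ with*
$$
|x_t|\le10,\qquad\mathbb E\int_0^T\|Q_t\|\,dt\le2\delta,\qquad\mathbb P\big(\operatorname{dist}(x_T,S)\le10\delta\big)\ge\tfrac35.
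$$

*Proof.* Let $g$ be a standard Gaussian vector. Define
$$
V_0=-\operatorname{dist}(\cdot,S),\qquad V_{i+1}(x)=\sup_{Q\succeq0}\big\{\mathbb EV_i(x+Q^{1/2}g)-\|Q\|\big\}.
$$
These functions are even, $1$-Lipschitz, nonpositive, and nondecreasing in $i$. Their limit $V$ vanishes on $S$ and satisfies
$$
V(x)\ge\mathbb EV(x+Q^{1/2}g)-\|Q\|\qquad\text{for all }x,Q.
$$

Let $\tilde V$ be the convolution of $V$ with an even smooth probability density of small support. It satisfies the same inequality. Take $Q$ to be a small multiple of the projection onto the positive eigenspace of $\nabla^2\tilde V(x)$. We find that the positive eigenvalues of $\nabla^2\tilde V(x)$ sum to at most $2$.

Put $f=\delta|x|^2-\tilde V$ and $k=\lfloor2/\delta\rfloor$. Then $f$ is even and tends to infinity. At every point, at most $k$ eigenvalues of $\nabla^2f$ are less than or equal to $\delta$.

We claim that $f(0)\le\max_Sf$. Otherwise, choose a regular value $c$ between $\max_Sf$ and $f(0)$. The set $Z=\{f\le c\}$ is a compact symmetric manifold with boundary that contains $S$ and omits $0$. A small $C^2$ perturbation in its interior makes $f$ a Morse function on $Z/\{\pm1\}$, with all indices at most $k$.

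This quotient therefore has the homotopy type of a CW complex of dimension at most $k$ [21, Theorem 3.5]. By cellular approximation, the double cover $Z\to Z/\{\pm1\}$ is pulled back from $\mathbb S^k\to\mathbb{RP}^k$. So there is an odd continuous map $Z\to\mathbb S^k$, and $\operatorname{gen}(S)\le k+1$. This contradiction proves the claim.

Shrinking the support of the mollifier gives $V(0)\ge-\delta$. Choose $T$ with $V_T(0)\ge-3\delta/2$. At each of the $T$ steps, choose a nearly optimal $Q$ measurably from a countable dense set, and use it as the covariance for one unit of time. Such a $Q$ has $\|Q\|\le|x|+2$, so we obtain a square-integrable martingale, and
$$
\mathbb E\operatorname{dist}(x_T,S)+\mathbb E\int_0^T\|Q_t\|\,dt\le2\delta.
$$
In particular $\mathbb E|x_T|\le2$. Stop the martingale when its norm reaches $10$, which has probability at most $1/5$ by Doob's inequality. Markov's inequality bounds the probability that the unstopped martingale ends farther than $10\delta$ from $S$ by another $1/5$. ∎

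*Proof of Theorem 2.1(b).* For $\epsilon\le1$, the set $S_N(\nu,\epsilon)$ lies in the ball of radius $R\sqrt N$, where $R=\sqrt M+1$. Suppose that its genus exceeds $2/\delta+1$. After rescaling, Lemma 5.1 and (2.1) give a martingale with
$$
\|x_t\|_N\le10R,\qquad\mathbb E\int\|Q_t\|\,dt\le2\delta R^2N,\qquad\mathbb P\big(d(\hat\mu^N(x_T),\nu)\le\epsilon+40\delta R\big)\ge\tfrac35.
$$
For small $\epsilon$ and $\delta$, this is excluded with overwhelming probability by Lemma 4.1, applied with $\mathcal Z=\{\nu\}$ and $C_0=100R^2$. ∎

We will use the gauge symmetry of the model. Identify $\tau\in\mathcal E^N$ with a diagonal matrix. Then $\tau A\tau$ has the same law as $A$. Displaying the dependence on the matrix,
$$
\hat\mu^N(\tau x;A)=\hat\mu^N(x;\tau A\tau). \tag{5.1}
$$

*Proof of Theorem 2.2(a).* Cover the compact set $\{\nu\in\mathcal P_0:d(\nu,\mathcal R)\ge\epsilon\}$ by finitely many balls with centers $\nu$ and radii $\epsilon_\nu/4$. It suffices to show that $\hat\mu^N(\mathcal A_N)$ lies in each ball with exponentially small probability.

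Suppose this fails for some $\nu$. The function $d(\hat\mu^N(\mathcal A_N),\nu)$ is $CN^{-1/2}$-Lipschitz in $(\Xi,\omega)$ on $\{\|A\|\le3\}$. By Gaussian concentration, along a subsequence,
$$
d(\hat\mu^N(\mathcal A_N),\nu)\le\epsilon_\nu/2\quad\text{with overwhelming probability}. \tag{5.2}
$$
Fix $k=K_\nu+2$. We will map $\mathbb S^{k-1}$ oddly and continuously into $S_N(\nu,\epsilon_\nu)$, contradicting Theorem 2.1(b).

Let $\mathcal F^j$ be generated by $\omega$ and the entries of $\Xi$ outside row and column $j$. Put
$$
I_j=\mathbb E\big\|\mathcal A_N-\mathbb E[\mathcal A_N\mid\mathcal F^j]\big\|_N^2.
$$
The Jacobian of $\mathcal A_N$ in $\Xi$ has rank at most $NM$ and norm at most $\sqrt2L$. The Gaussian Poincaré inequality gives $\sum_jI_j\le4L^2M$. Hence $H=\{j:I_j>\delta\}$ has bounded size for each $\delta>0$.

For $\tau\in\mathcal E^N$, form $\Xi_\tau$ from $\tau\Xi\tau$ by replacing the rows and columns in $H$ with those of an independent copy of $\Xi$. Use the same copy for all $\tau$. The corresponding connection matrix $J_\tau$ has the law of $J$. Set
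$$
x(\tau)=\tau\,\mathcal A_N(J_\tau,\omega),\qquad\text{so that }x(-\tau)=-x(\tau).
$$

For each fixed $\tau$, the following holds with overwhelming probability. The matrix $\tau A\tau-N^{-1/2}J_\tau$ has norm at most $6$ and is supported on the rows and columns in $H$. It changes the fields of a point of the cube by $o(1)$ in normalized $\ell^1$ norm. By (5.1) and (5.2),
$$
d(\hat\mu^N(x(\tau)),\nu)\le\epsilon_\nu/2+o(1). \tag{5.3}
$$

Changing $\tau_j$ leaves $J_\tau$ unchanged if $j\in H$. Otherwise it alters only row and column $j$, and so it moves $\mathcal A_N(J_\tau,\omega)$ by at most $2\sqrt\delta$ in mean. Take $\delta$ small. By concentration, if $\tau$ and $\tau'$ differ at fewer than $k$ sites, then with overwhelming probability
$$
\|x(\tau)-x(\tau')\|_N\le\epsilon_\nu/16. \tag{5.4}
$$

Choose $h_1,\dots,h_N\in\mathbb R^k$ in general position, and put $\tau(\theta)_j=\operatorname{sign}\langle\theta,h_j\rangle$ for almost every $\theta\in\mathbb S^{k-1}$. Only polynomially many sign patterns occur, so (5.3) and (5.4) hold for all of them simultaneously.

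Each point of the sphere lies on fewer than $k$ of the hyperplanes $h_j^\perp$. By compactness there is a radius such that, within any cap of that radius, the patterns differ at fewer than $k$ sites. Average $x(\tau(\cdot))$ over the cap centered at $\theta$. The average is continuous and odd in $\theta$, and it lies in $S_N(\nu,\epsilon_\nu)$ by (2.1), (5.3) and (5.4). ∎

## 6 Following the flow

In this section we implement a given control, first by message passing and then by spin flips.

A *scheme* is a fixed finite recursion
$$
x^k_j=f_k\Big(\omega_j,\ \big(x^l_j,(Ax^l)_j,(A^Tx^l)_j\big)_{l<k}\Big),\qquad1\le k\le K. \tag{6.1}
$$
The $f_k$ are bounded, Lipschitz and vector-valued. The $\omega_j$ are independent standard Gaussian vectors of fixed dimension. The output is $x^K$.

A scheme is Lipschitz in $(J,\omega)$ on the convex set $\{\|A\|\le3\}$. If its output lies in the cube, then composing with the projection onto this convex set makes it a Lipschitz algorithm.

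**Lemma 6.1.** *(i) Let $x^1,\dots,x^K$ be random matrices. Suppose that for every $k$ and $\epsilon>0$, some bounded Lipschitz $f_k$ satisfies (6.1) up to an error $\epsilon$ in $\|\cdot\|_N$, with probability tending to one. Then schemes approximate $x^K$ to any accuracy, with probability tending to one.*

*(ii) Given a scheme with output $x$ in the cube and $\epsilon>0$, there is a scheme whose output $\tilde x$ lies in the cube and is an odd function of the seeds, with the following property. With probability tending to one, $\|\tilde x-x'\|_N\le\epsilon$ for some $x'$ such that $\hat\mu^N(x')$ has the same distribution as $\hat\mu^N(x)$.*

*Both statements remain true if $f_k$ may also depend on a deterministic label of the site, taken from a finite set.*

*Proof.* For (i), choose $f_K$ first, then $f_{K-1}$, and so on. Take each error small compared with the reciprocals of the Lipschitz constants already fixed.

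For (ii), add a Gaussian seed $\theta_j$ and replace $f_k(y)$ by
$$
s(\theta)\,f_k(\operatorname{sign}(\theta)\,y).
$$
Here $s:\mathbb R\to[-1,1]$ is an odd Lipschitz approximation of the sign function, and $y$ comprises all arguments except the label. The new function is bounded, Lipschitz, and odd in $(\theta,y)$.

For $s=\operatorname{sign}$ and $\tau_j=\operatorname{sign}\theta_j$, the output is $x'=\tau\,x(\tau A\tau,\tau\omega)$. This has the required distribution by (5.1). Replacing the sign by $s$ changes the output by $O(\mathbb P(|s(\theta)|<1)^{1/2})$. ∎

**Lemma 6.2.** *If $\nu\in\mathcal R$ and $\epsilon>0$, then the output of some scheme lies in $S_N(\nu,\epsilon)$ with probability tending to one.*

*Proof.* It suffices to approximate a law of the form (2.3). We first simplify the control, and then implement it.

**Step 1: finitely many times and types.** Take a fine time grid with a suitable shift. On each interval, replace the control by its value at the left endpoint, and use zero on the first interval. By continuity of translations in $L^2$, the shift can be chosen so that the error is small and all the values used are admissible.

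Admissibility is invariant under scaling. So we may assume
$$
(X,Y)=\sum_{k=1}^K(\alpha_k\zeta_k,\ \eta_k\zeta_k),
$$
where $\zeta_k$ is standard Gaussian and independent of the earlier $\zeta_l$ and of the controls up to step $k$. By successive sampling, we can realize $(\alpha_k,\eta_k)$ as a Borel function of $(\theta_1,\zeta_1,\dots,\zeta_{k-1},\theta_k)$, where the $\theta_k$ are further independent Gaussians.

Replace $(\alpha_k,u_k)$ by its conditional expectation given a fine finite partition of these variables into boxes. This preserves $\bar\alpha_k$. It lowers the second moment matrix of $\binom{\alpha_k}{u_k}$ by a small matrix $C_k\succeq0$.

Append to $\binom{\alpha_k}{u_k}$ the $2M$ columns $\pm C_k^{1/2}$, where the sign is that of a new Gaussian seed. Append zero columns to $z_k$, and extend $\zeta_k$ by independent coordinates. All the moments in (2.2) are now restored.

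Thus, at a small cost in $L^2$, each control is exactly admissible and is a function of a finite type. The types are determined by boxes, which have positive probability and null boundaries.

**Step 2: implementation.** Use independent seeds for the $\theta_k$ at each site. Suppose that the empirical law of the variables constructed before $\zeta_k$ converges in probability to the standard Gaussian law, together with its second moment. Then the frequencies of the types at step $k$ converge to their probabilities $p$.

Take $P$ from Lemma 3.3, applied to $(\alpha_k,\eta_k)$ with error $\epsilon'$. With a fresh Gaussian matrix $\omega^k$, put
$$
\zeta_k=P(A,A^T,\Pi)\,\omega^k.
$$
Given $A$ and the past, $\zeta_k$ is a centered Gaussian with bounded covariance operator. Its covariance at site $j$ is the $j$-th diagonal block of $PP^T$.

Since $\mathfrak t$ is a trace, $p_a^{-1}\mathfrak t(\pi_aPP^*)$ is $p_a^{-1}$ times the Gram matrix of $\pi_a\zeta$, where $\zeta$ is the tuple in Lemma 3.3. This equals $I$. By Lemma 3.1(ii), the site covariances tend to $I$ in mean square. Empirical averages of Lipschitz functions, and the second moment, concentrate by the Gaussian Poincaré inequality. This continues the induction.

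The error $A(\alpha_k\zeta_k)-\eta_k\zeta_k$ is also a polynomial applied to $\omega^k$. The same argument gives
$$
\|A(\alpha_k\zeta_k)-\eta_k\zeta_k\|_N\le\epsilon'+o(1).
$$
Therefore $x=\sum_k\alpha_k\zeta_k$ has $\hat\mu^N(x)$ within $K\epsilon'+o(1)$ of the symmetrized law of $(X,Y)$.

Finally, evaluate each polynomial one multiplication at a time. All intermediate vectors are conditionally centered Gaussians with bounded variances, or finite sums of these. By concentration, truncating their coordinates at a large constant causes a small error in $\|\cdot\|_N$. The box boundaries are null for the limiting law, so the indicators can be replaced by Lipschitz functions. Lemma 6.1(i) applies. ∎

*Proof of Theorem 2.1(a).* Clip the output of the scheme in Lemma 6.2 to the cube, and apply Lemma 6.1(ii). By Gaussian concentration, we obtain a scheme $\Phi(\omega)$ that is odd in $\omega$, takes values in the cube, and lies in $S_N(\nu,\epsilon/2)$ with probability at least $1-e^{-c'N}$. This proves part 1.

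For part 2, take independent seeds $\omega^1,\dots,\omega^k$ with $k=\lceil cN\rceil$. For $\theta\in\mathbb S^{k-1}$, the sum $\sum_i\theta_i\omega^i$ is again a standard Gaussian seed. With overwhelming probability, the odd map
$$
\theta\mapsto\Phi\Big(\sum_i\theta_i\omega^i\Big)
$$
is $C$-Lipschitz into $\|\cdot\|_N$, with $C$ independent of $c\le1$. Take a union bound over a net of mesh $\epsilon/(8C)$, which has at most $(1+16C/\epsilon)^k$ points. If $c$ is small, the whole image lies in $S_N(\nu,\epsilon)$, and also in the cube.

For part 3, take a scheme of much higher accuracy, and make the $f_k$ smooth by mollification. We use one layer of auxiliary replicas for the seeds and one for each $x^k$. Fix $A$ with $\|A\|\le3$.

The spins of layer $0$ flip at a small constant rate $\kappa$. Their initial values are fair bits. If there are enough of them, a function of these bits approximates $\omega_j$ in $L^2$ under a suitable coupling.

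Consider a coordinate of $f_k$, bounded by $b\ge1$. Represent it as $bn_k^{-1}\sum_{i\le n_k}\sigma^i$, using $n_k$ spins. By linearity, the fields of the represented vector are available at each site. Let $f$ be the value of this coordinate of $f_k$, evaluated on the current state of the earlier layers. Let $\sigma^i$ flip at rate
$$
\kappa+\psi\big(-n_k\sigma^i(f-b_i)\big),\qquad b_i=b\,(2i-1-n_k)/n_k.
$$
Here $\psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. These rates satisfy the assumptions of Section 2.

Let $\xi$ be the value of the same coordinate in the exact scheme. All but a bounded number of indices $i$ have $|\xi-b_i|>2/n_k$. Call such a spin wrong if $\sigma^i\ne\operatorname{sign}(\xi-b_i)$. While $|f-\xi|\le1/n_k$, a wrong spin is corrected at rate at least $1$, and a correct one flips at rate $\kappa$.

Let $e_k(t)$ be the mean square error of layer $k$, and let $q_k(t)$ be its expected fraction of wrong spins. Chebyshev's inequality gives
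$$
q_k'\le-q_k+\kappa+Cn_k^2\max_{l<k}e_l,\qquad e_k\le C(n_k^{-2}+q_k).
$$
Choose $n_K,n_{K-1},\dots,n_1$ in this order, then the number of seed bits, then a large time $T_0$, and finally $\kappa$. By induction, $e_k$ is as small as we wish on $[kT_0,(K+1)T_0]$.

The $M$ observed replicas form a last layer. Each flips at rate $\kappa+\psi(-4\sigma f)$, where $f$ is the represented coordinate of $x^K$. Most coordinates of $x^K$ are close to $\pm1$. The same estimate therefore shows that these replicas approximate $x^K$ at time $T=(K+1)T_0$. Now apply (2.1) and Markov's inequality. ∎

*Proof of Corollary 2.3.* We have $U_N(x)=\int U\,d\hat\mu^N(x)$, and $\nu\mapsto\int U\,d\nu$ is Lipschitz for $d$. By compactness, a point of $\mathcal P_0$ that is close to $\mathcal R$ is close to $\mathcal R\cap\mathcal P_0$. The claims about algorithms follow from Theorems 2.1(a) and 2.2(a).

The sphere constructed in part 2 above gives the lower bound in (2.4). For the upper bound, the set
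$$
\Big\{\nu\in\mathcal P_0:\int U\,d\nu\ge\mathsf{ALG}(U)+\epsilon\Big\}
$$
is compact and disjoint from $\mathcal R$. Hence $\{U_N\ge\mathsf{ALG}(U)+\epsilon\}$ is covered by a fixed finite number of the sets $S_N(\nu,\epsilon_\nu)$. Its genus is bounded, by Theorem 2.1(b) and subadditivity. ∎

## 7 Confinement of the spin-flip dynamics

It remains to prove Theorem 2.2(b). A trajectory of the jump process is not a Lipschitz function of $J$. We therefore compare it with a scheme in law, using a gradient estimate of Bakry–Émery type.

Index the spins by $v=(j,i)$. Let $\sigma^v$ be $\sigma$ with spin $v$ flipped, and put $D_vf(\sigma)=f(\sigma^v)-f(\sigma)$. Write
$$
\mathcal L=\sum_vc_vD_v,\qquad P_t=e^{t\mathcal L},\qquad|Df|^2=\sum_v(D_vf)^2.
$$

**Lemma 7.1.** *If $\|A\|\le3$, then $|DP_tf|^2\le e^{Ct}P_t|Df|^2$, where $C$ depends only on the rate functions and $M'$.*

*Proof.* Let $v$ be at site $j$ and $v'$ at site $k$. We first record two bounds.

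The matrix $(D_vc_{v'})_{v,v'}$ has bounded operator norm. To see this, use Taylor's formula for $j\ne k$. The linear terms consist of finitely many copies of $A$ or $A^T$, multiplied on both sides by bounded diagonal matrices. The remainders are $O(A_{jk}^2+A_{kj}^2)$, so they have bounded row and column sums. The terms with $j=k$ form a bounded block-diagonal matrix.

Next, for $v'\ne v$, the assumption on $\log c_i$ gives
$$
|D_vc_{v'}|\le Cc_{v'}\big(|A_{jk}|+|A_{kj}|+1_{j=k}\big).
$$
Hence $\sum_{v'\ne v}(D_vc_{v'})^2/c_{v'}\le C$.

For any function $g$, direct expansion gives
$$
\mathcal L|Dg|^2-2\langle Dg,D\mathcal Lg\rangle=\sum_{v,v'}c_{v'}(D_vD_{v'}g)^2-2\sum_{v,v'}D_vg\,(D_vc_{v'})\,\big(D_{v'}g+D_vD_{v'}g\big).
$$
The terms containing only first differences are at least $-C|Dg|^2$, by the operator norm bound. The same holds for the terms with $v=v'$, since $D_vD_vg=-2D_vg$. For $v\ne v'$, use
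$$
2|D_vg|\,|D_vc_{v'}|\,|D_vD_{v'}g|\le c_{v'}(D_vD_{v'}g)^2+(D_vg)^2\frac{(D_vc_{v'})^2}{c_{v'}}.
$$
The whole expression is therefore at least $-C|Dg|^2$. Differentiating $s\mapsto P_s|DP_{t-s}f|^2$ and applying Gronwall's inequality proves the lemma. ∎

*Proof of Theorem 2.2(b).* We may take the initial condition to be deterministic. The rates are bounded, so with overwhelming probability at most $C\Delta N$ spins flip in a given interval of length $\Delta$. By (2.1) it suffices to treat one fixed time $T$. Put
$$
F(x)=d(\hat\mu^N(x),\mathcal R),
$$
and work on $\{\|A\|\le3\}$. There $F$ is $4N^{-1/2}$-Lipschitz, and it is bounded on the cube.

**Step 1: schemes.** We claim that $F\to0$ in probability for the output of every cube-valued scheme, with or without labels. By Lemma 6.1(ii), we may assume that the output $\Phi(\omega)$ is odd.

For fixed $A$, let $B$ be a Brownian motion in the seed space, and set $x_t=\mathbb E[\Phi(B_1)\mid B_t]$. This martingale starts at zero. Its covariance satisfies $\|Q_t\|\le L^2$, where $L$ is the Lipschitz constant of $\Phi$. Apply Lemma 4.1 with $\mathcal Z=\{\nu\in\mathcal P_0:d(\nu,\mathcal R)\ge\epsilon\}$ and $C_0$ arbitrarily large. This proves the claim.

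**Step 2: frozen fields.** Let $\tilde\sigma$ be the dynamics in which the fields entering the rates are refreshed only at multiples of $\Delta=T/K$. Between these times the sites evolve independently, with transition probabilities that are Lipschitz in the frozen fields.

Each transition can be sampled by comparing a fresh uniform variable with finitely many cumulative probabilities. Smoothing the comparisons on a scale $\epsilon$ affects a fraction $O(\epsilon)$ of the sites. By Lemma 6.1(i), schemes with the initial spins as labels approximate $\tilde\sigma_T$. Hence $F(\tilde\sigma_T)\to0$ in probability, for each fixed $\Delta$.

**Step 3: comparison.** Put $F_\delta(x)=\mathbb EF(x+\delta g)$, where $g$ is standard Gaussian. Then $|F_\delta-F|\le4\delta\sqrt M$.

Shifting one coordinate of $x$ by at most $2$ changes the Gaussian density by a factor whose second moment is at most $e^{4/\delta^2}$. By Cauchy–Schwarz,
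$$
(D_vF_\delta)^2(\sigma)\le4e^{4/\delta^2}\,\mathbb E\big[(\partial_vF)^2(\sigma+\delta g)\big].
$$
Summing over $v$ gives $|DF_\delta|^2\le C_\delta/N$. By Lemma 7.1, $|DP_tF_\delta|^2\le C_{\delta,T}/N$ for $t\le T$.

Let $\tilde c_v(t)$ be the rates of the frozen dynamics. Since the rate functions are Lipschitz,
$$
\mathbb E\sum_v\big(\tilde c_v(t)-c_v(\tilde\sigma_t)\big)^2\le CN\Delta.
$$
For fixed $A$, Dynkin's formula and Cauchy–Schwarz give
$$
\big|\mathbb EF_\delta(\tilde\sigma_T)-\mathbb EF_\delta(\sigma_T)\big|=\left|\int_0^T\mathbb E\sum_v\big(\tilde c_v(t)-c_v(\tilde\sigma_t)\big)\,D_vP_{T-t}F_\delta(\tilde\sigma_t)\,dt\right|\le C_{\delta,T}\sqrt\Delta.
$$
Average over $A$. Let $N\to\infty$, then $\Delta\to0$, and then $\delta\to0$. We obtain $F(\sigma_T)\to0$ in probability. ∎

## References

[1] J. MacLaurin, *An emergent autonomous flow for mean-field spin glasses*, arXiv:2003.06741.

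[2] G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Related Fields 102 (1995).

[3] M. Grunwald, *Sanov results for Glauber spin-glass dynamics*, Probab. Theory Related Fields 106 (1996).

[4] S. Laughton, A. Coolen and D. Sherrington, *Order-parameter flow in the SK spin-glass II: inclusion of microscopic memory effects*, arXiv:cond-mat/9507108.

[5] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.

[6] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. 74 (2021).

[7] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1812.10897.

[8] A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab. 49 (2021).

[9] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, Comm. Pure Appl. Math. 78 (2025).

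[10] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[11] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, preprint (2025).

[12] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, preprint (2024).

[13] B. Huang, M. Sellke and N. Sun, announced work on the algorithmic threshold of random perceptron models.

[14] A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, Comm. Pure Appl. Math. 66 (2013).

[15] J. Kent-Dobias, *On the topology of solutions to random continuous constraint satisfaction problems*, SciPost Phys. (2025).

[16] D. Jekel, J. S. Sandhu and J. Shi, *Potential Hessian ascent: the Sherrington–Kirkpatrick model*, arXiv:2408.02360.

[17] D. Shlyakhtenko, *A-valued semicircular systems*, J. Funct. Anal. 166 (1999).

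[18] Z. Fan, Y. Sun and Z. Wang, *Principal components in linear mixed models with general bulk*, Ann. Statist. 49 (2021).

[19] C. Male, *The norm of polynomials in large random and deterministic matrices*, Probab. Theory Related Fields 154 (2012).

[20] D. Trevisan, *Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients*, Electron. J. Probab. 21 (2016).

[21] J. Milnor, *Morse Theory*, Princeton University Press, 1963.
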